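# The Approximation Threshold of Budgeted Counterfactual Annotation for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual annotations can lower the error of off-policy evaluation (OPE), provided one can decide which ones to buy. Xiang, Eshragh, Li, and Wang cast this decision as an integer program and gave a descent method for it. We determine how far that method's guarantee can be improved. If every context-action pair has at least $f$ factual observations, buying nothing is within a factor $1+1/f$ of the optimal mean squared error (MSE). We prove that no polynomial-time algorithm achieves a smaller constant factor unless P = NP. For $f=1$, it is NP-hard to tell whether some allocation nearly halves the MSE or every nonempty allocation increases it. We also give nearly matching bounds on the time needed to pass this threshold. With $M$ factual records, $K$ sources, and bias-to-noise ratio $\Gamma$, a near-optimal allocation can be found in time $\min\{M^{K+2},\Gamma M^6\}$, up to factors polynomial in the input length. Under the Strong Exponential Time Hypothesis, neither $M^{K-3-\delta}$ nor $\Gamma^{1-\delta}\mathrm{poly}(M)$ suffices for any constant factor below $1+1/f$. In two-step decision processes, the same threshold holds with one source, two actions, and bounded biases.

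## 1 Introduction

Off-policy evaluation uses data logged under one policy to estimate the value of another. It is least accurate when the target policy favors actions that were rarely logged. Experts and language models can supply counterfactual annotations for those actions, but their answers cost money and may be biased.

Xiang et al. [1] ask how an annotation budget should be divided among sources and context-action pairs. They derive the exact MSE of a doubly robust estimator as a function of the allocation, and show that this function is in general nonconvex and not submodular. Their majorization-minimization (MM) algorithm never increases the MSE and is nearly optimal in their experiments. They prove neither an approximation ratio nor a hardness result.

This leaves a basic question open: when annotations can remove a large share of the error, how much of that share can an efficient algorithm be guaranteed to remove? We show that the worst-case answer is none, and we identify the parameters responsible. Our contributions are as follows.

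**(I) An exact approximation threshold.** The empty allocation has approximation ratio $1+1/f$, and every smaller constant ratio is NP-hard. This holds with one context, equal variances, equal costs, and an unlimited budget.

**(II) Nearly tight running time.** We give an approximation scheme for the full problem of [1]. It is polynomial when the number of sources is fixed or the bias-to-noise ratio is polynomially bounded. Under the Strong Exponential Time Hypothesis (SETH), its exponent $K+2$ is optimal within an additive constant, and its exponent of $\Gamma$ is optimal.

**(III) A barrier for sequential evaluation.** With two decision steps, both tractable cases disappear. The threshold $1+1/f$ persists with a single source and with all biases, importance ratios, and per-pair counts bounded by a constant.

## 2 Related Work

Doubly robust estimators correct a reward model by importance weighting, in bandits [2] and in sequential problems [3]. Tang and Wiens [4] introduced counterfactual annotations into OPE. Mandyam et al. [5] showed that using them only in the reward model preserves unbiasedness. The closest work to ours is [1], which optimizes the annotations supplied to that estimator. We keep its objective and constraints, and study what any allocation algorithm can achieve.

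Other acquisition problems have different structure. Chae et al. [6] optimize the probabilities of obtaining ground-truth labels in sequential OPE, which is a convex problem. Fazli et al. [7] prove that exactly selecting the best team of forecasters to average is NP-hard. Their reduction encodes a graph in the forecasters' error vectors. In the bandit problem of [1], the biases within a context interact only through one scalar mean, and we obtain a sharp approximation threshold despite this restriction.

We use several established techniques. Encoding satisfiability by incongruences is due to Stockmeyer and Meyer [8], and Deppert et al. [9] relate systems of remainder intervals to two-stage integer programs. Grouping variables into blocks is standard in SETH reductions [10], and our bound in $\Gamma$ parallels the subset-sum bound of [11]. Our algorithm treats the mean in a variance as a free parameter, as in Katoh's schemes for minimum-variance problems [12], and uses knapsack-style rounding [13]. The new reductions show how annotation biases and capacities alone can enforce the required arithmetic while leaving almost the largest possible gain at stake.

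## 3 Problem Formulation

We use the model of [1]. Contexts $s\in\mathcal S$ have probabilities $d_0(s)>0$. The behavior and target policies on $\mathcal A$ are $\pi_b$ and $\pi_e$, and $\rho=\pi_e/\pi_b$. We assume common support and discard pairs with $\pi_b(a|s)=0$.

A pair $x=(s,a)$ has reward mean $\mu(x)$ and variance $\sigma^2(x)>0$. It appears $n_f(x)$ times among the $M$ factual records used for fitting. Write $N_s=\sum_a n_f(s,a)$. An annotation of $x$ by source $k\in\{1,\dots,K\}$ has bias $\varepsilon_k(x)$, variance $v_k(x)\ge0$, and cost $c_k>0$.

An allocation $\mathbf n$ assigns each pair a vector $\mathbf n_x\in\mathbb Z_{\ge0}^K$ of annotation counts, with total $|\mathbf n_x|$. It is feasible if its cost is at most the budget $\kappa$ and

$$
\sum_a|\mathbf n_{s,a}|\le N_s,\qquad |\mathbf n_{s,a}|\le N_s-n_f(s,a)\qquad\text{for all }s,a. \tag{1}
$$

The reward model $\hat r(x)$ averages the factual rewards and annotations of $x$, which are independent. When $\mathbf n_x=z$, its bias and variance are

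$$
B_x(z)=\frac{\sum_kz_k\varepsilon_k(x)}{n_f(x)+|z|},\qquad
W_x(z)=\frac{n_f(x)\sigma^2(x)+\sum_kz_kv_k(x)}{(n_f(x)+|z|)^2}.
$$

If the denominator vanishes, $B_x$ is a given default bias and $W_x=0$.

Let $\alpha_1(s,a)=d_0(s)\pi_b(a|s)\rho(s,a)^2$ and $\alpha_3=(1-\pi_b)\alpha_1$. By Theorem 1 and Appendix A of [1], the doubly robust estimator on $N$ independent evaluation records has scaled error

$$
\mathcal V(\mathbf n):=N\cdot\mathrm{MSE}(\mathbf n)=C+\Phi(B)+\sum_x\alpha_3(x)W_x, \tag{2}
$$

where

$$
\Phi(h)=\sum_sd_0(s)\operatorname{Var}_{a\sim\pi_b(\cdot|s)}[\rho(s,a)h(s,a)],
$$

$$
C=\operatorname{Var}_{s\sim d_0}\Big[\sum_a\pi_e(a|s)\mu(s,a)\Big]+\sum_x\alpha_1(x)\sigma^2(x).
$$

In the notation of [1], $\Phi(B)=J_1-J_2$ and the last term of (2) is $J_3$. We write $\mathcal V^\star$ for the minimum of $\mathcal V$ over feasible allocations, and $\mathcal B_s=\sum_a\pi_e(a|s)B_{s,a}$.

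The input data are rational, with binary length $L$. Since the fitting set has $M$ records, *polynomial time* means $\mathrm{poly}(M,L)$. The bias-to-noise ratio is

$$
\Gamma=\max\Big\{1,\ \max_{x,k}|\varepsilon_k(x)|/\sigma(x)\Big\}.
$$

Our lower bounds use a restricted class. For an integer $f\ge1$, call an instance **$f$-standard** if:

- every factual count is at least $f$ and equals its expectation under the behavior policy;
- all rewards have mean zero, and all rewards and annotations have variance one;
- all costs equal one, and the budget permits every allocation satisfying (1).

## 4 The Limit of Efficient Allocation

We first bound the value of annotation and show that the algorithms of [1] can miss all of it (§4.1). We then show that every efficient algorithm has the same worst-case ratio (§4.2).

### 4.1 The Largest Possible Gain

**Proposition 1 (Guarantee of the empty allocation).** *If $n_f(x)\ge f$ for all $x$, then $\mathcal V(\mathbf 0)\le(1+1/f)\mathcal V^\star$.*

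Indeed, $\mathcal V^\star\ge C\ge\sum_x\alpha_1\sigma^2$, whereas $\mathcal V(\mathbf 0)-C=\sum_x\alpha_3\sigma^2/n_f\le C/f$.

The following context, denoted $\mathsf G(T,\Lambda)$, approaches this bound. It has one source and two actions: a *rare* action with $f$ factual records and a *common* action with $T-f\ge f$. Take $\pi_b(a)=n_f(a)/T$, $\pi_e(a)=1/2$, and

$$
\varepsilon(a)=\frac{2\Lambda\,n_f(a)}{T-n_f(a)},
$$

with the other data $f$-standard. With $n_a\le T-n_f(a)$ annotations on action $a$,

$$
\rho(a)B_a=\Lambda\cdot\frac{n_a}{n_f(a)+n_a}\cdot\frac{T}{T-n_f(a)}\in[0,\Lambda]. \tag{3}
$$

The *full allocation* $n_a=T-n_f(a)$ is feasible. It makes both values in (3) equal to $\Lambda$, so $\Phi(B)=0$.

**Proposition 2 (Worst case of MM and greedy allocation).** *On $\mathsf G(T,T)$, both greedy methods of [1] return $\mathbf 0$. So does MM started from zero or from a greedy allocation, even if its subproblems are solved exactly. Yet $\mathcal V(\mathbf 0)/\mathcal V^\star\to1+1/f$ as $T\to\infty$.*

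For $f=1$ and $T=100$, these methods return $\mathcal V\approx50.0$, while the full allocation has $\mathcal V\approx25.5$. Large biases are harmless when their importance-weighted values agree across actions, and these methods do not see that agreement from zero. The proof is in Appendix A.

### 4.2 Hardness of Improving on No Annotation

SETH [14] asserts that there is no $\delta>0$ such that, for every fixed $w$, satisfiability of $w$-CNF formulas on $\nu$ variables can be decided in time $O(2^{(1-\delta)\nu})$.

**Theorem 1 (Approximation threshold).** *Fix $f\ge1$, $\xi\in(0,1/f)$, and $\delta\in(0,1)$. Consider distinguishing the following cases among $f$-standard instances with one context:*

- ***Yes:*** $\mathcal V(\mathbf 0)>(1+1/f-\xi)\mathcal V^\star$.
- ***No:*** $\mathcal V(\mathbf n)>\mathcal V(\mathbf 0)$ *for every feasible* $\mathbf n\ne\mathbf 0$.

*(I) This problem is NP-hard, even with $M$ written in unary.*

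*(II) Under SETH, for each fixed $K\ge4$, it cannot be solved in time $M^{K-3-\delta}\mathrm{poly}(L)$ on instances with $K$ sources.*

*(III) Under SETH, it cannot be solved in time $\Gamma^{1-\delta}\mathrm{poly}(M,L)$.*

An algorithm with ratio $1+1/f-\xi$ improves on $\mathbf 0$ in the Yes case and cannot do so in the No case. All three lower bounds therefore apply to it. Unless P = NP, the best constant ratio achievable in polynomial time is exactly $1+1/f$.

The theorem also limits the annotation-value criteria of [1], which give closed-form conditions for a single pair and source. Unless P = NP, no efficiently checkable condition decides whether annotation helps in the full problem.

In the reduction, the common value of $\rho(a)B_a$ encodes a truth assignment. The source mixtures available to each action express only values that avoid one residue class. Agreement across actions is then possible exactly when the formula is satisfiable. Appendix B contains the construction.

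## 5 A Matching Allocation Algorithm

The next result shows that the running-time bounds of Theorem 1 are nearly attained. It allows arbitrary costs, variances, and budgets, as well as pairs with no factual records.

**Theorem 2 (Approximation scheme).** *For every instance of §3 and every $\xi\in(0,1]$, a feasible allocation with $\mathcal V(\mathbf n)\le(1+\xi)\mathcal V^\star$ can be computed deterministically in time*

$$
\min\{M^{K+2},\ \Gamma M^6\}\cdot\mathrm{poly}(L,1/\xi).
$$

Under SETH, the best exponent of $M$ for $K$ sources thus lies between $K-3$ and $K+2$, and the best exponent of $\Gamma$ is exactly one. Both statements hold for every fixed ratio strictly between $1$ and $1+1/f$. In this sense, improving slightly on the empty allocation is as expensive as nearly reaching the optimum.

The algorithm lists candidate source mixtures for each pair and candidate values of $\mathcal B_s$ for each context. Fixing such a value separates the objective across actions, and dynamic programming then enforces the capacities and the budget. Appendix C gives the algorithm and its analysis.

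## 6 Two-Step Decision Processes

Xiang et al. propose sequential problems as future work. We consider the direct extension to two steps with a known transition kernel $P$.

An episode is $(s_1,a_1,r_1,s_2,a_2,r_2)$, where $s_1\sim d_0$ and $s_2\sim P(\cdot|s_1,a_1)$ lie in disjoint sets of contexts. Given the contexts and actions, rewards are independent draws from their pairs' distributions. The fitting set has $M$ episodes. The reward model and allocation constraints are unchanged.

For a reward table $h$, let $Q_h$ and $V_h$ be the action-value and value functions of $\pi_e$ under $(P,h)$. Write $\rho_j=\rho(s_j,a_j)$. The sequential doubly robust estimator [3] averages

$$
Z_{\hat r}=V_{\hat r}(s_1)+\rho_1\big[r_1+V_{\hat r}(s_2)-Q_{\hat r}(s_1,a_1)\big]+\rho_1\rho_2\big[r_2-Q_{\hat r}(s_2,a_2)\big]
$$

over $N$ independent evaluation episodes. Again let $\mathcal V=N\cdot\mathrm{MSE}$.

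**Theorem 3 (Threshold with one source and bounded parameters).** *Proposition 1 holds for two-step instances. For every $f\ge1$ and $\xi\in(0,1/(2f))$, it is NP-hard to distinguish*

$$
\mathcal V(\mathbf 0)>(1+1/f-\xi)\mathcal V^\star\qquad\text{from}\qquad\mathcal V(\mathbf 0)\le(1+\xi)\mathcal V^\star.
$$

*This holds for $f$-standard instances with one source and two actions, in which all biases, importance ratios, and per-pair factual counts are bounded by a constant depending only on $f$ and $\xi$.*

Unless P = NP, neither bound in Theorem 2 extends to two steps. The reason is that the bias at one second-step context can enter the errors of several first-step contexts. These overlaps encode a constraint system without large numbers. The proof is in Appendix D.

## 7 Conclusion

Unless P = NP, the optimal polynomial-time approximation ratio for the allocation problem of [1] is the ratio $1+1/f$ obtained by buying nothing. In bandits, few sources or moderate biases permit near-optimal allocation, with nearly optimal dependence on either parameter under SETH. With two decision steps, even both restrictions together leave the threshold unchanged.

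**Limitations and future work.** These are worst-case results, and they are consistent with the small empirical gaps in [1]. The hard bandit instances have very large $\Gamma$, as Theorem 2 shows they must. The lower bounds concern the pooled reward model of [1], and do not cover estimators that debias or reweight annotations. We have not tuned the approximation scheme for practical use. Locating the exact exponent between $K-3$ and $K+2$ remains open.

## Appendix A: Proof of Proposition 2

In $\mathsf G(T,T)$ both biases exceed $2$. For either action and every $n\ge1$,

$$
W(0)-W(n)=\frac{n^2}{(n_f+n)^2}\Big(\frac1n+\frac1{n_f}\Big)<\frac{n^2\varepsilon^2}{(n_f+n)^2}=B(n)^2. \tag{4}
$$

When only action $a$ is annotated, $\Phi(B)=\alpha_3(a)B_a^2$. By (4), every first annotation increases $\mathcal V$. Both greedy methods require a positive marginal gain, so they stop at $\mathbf 0$.

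The MM surrogate at $\mathbf 0$ is $J_1+J_3=\sum_a(\alpha_1B_a^2+\alpha_3W_a)$. Since $\alpha_1\ge\alpha_3>0$, (4) shows that $\mathbf 0$ is its unique minimizer. MM accepts only surrogate improvements, so it also stops.

Finally, $\alpha_1(a)=T/(4n_f(a))$. The full allocation has $\Phi(B)=0$ and $W_a=1/T$. Hence

$$
\mathcal V(\mathbf 0)\ge\frac T{4f}\Big(1+\frac1f-\frac1T\Big),\qquad
\mathcal V^\star\le\Big(1+\frac1T\Big)\Big(\frac T{4f}+\frac12\Big).
$$

Together with Proposition 1, these bounds give the limit. ∎

## Appendix B: Proof of Theorem 1

### B.1 From Formulas to Incongruences

We use the encoding of [8], with the variables grouped into blocks.

**Lemma 1.** *Fix $w$. Given a $w$-CNF formula on $\nu$ variables, one can compute in polynomial time an integer $\Pi\le2^{\nu+o(\nu)}$ and a nonempty list of $\mathrm{poly}(\nu)$ pairs $(r_i,q_i)$ with the following properties. Each $q_i$ is an odd divisor of $\Pi$, with $3\le q_i\le\mathrm{poly}(\nu)$ and $0\le r_i<q_i$. The formula is satisfiable if and only if some integer $y$ satisfies $y\not\equiv r_i\pmod{q_i}$ for all $i$.*

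*Proof.* We may assume that $\nu$ is large, that there is at least one clause, and that no clause is empty, tautological, or repeated.

Put $b=\lceil2\log_2\nu\rceil$ and split the variables into $\lceil\nu/b\rceil$ blocks of size at most $b$. By the prime number theorem, we can assign the blocks distinct primes $p_j\in(2^b,2^{b+1})$. Their product satisfies $\Pi\le2^{(b+1)\lceil\nu/b\rceil}=2^{\nu+o(\nu)}$.

Fix a surjection from the residues modulo $p_j$ onto the assignments of block $j$. Every integer now encodes an assignment, and every assignment is encoded, by the Chinese remainder theorem.

For each clause, let $q$ be the product of the at most $w$ primes of its blocks. List $(r,q)$ for every residue $r$ that falsifies the clause. ∎

### B.2 The Allocation Instance

List each pair from Lemma 1 twice, obtaining $(r_a,q_a)$ for $a=1,\dots,A$, with $A$ even. Let $q=\max_aq_a$.

Take integers $K\ge4$ and $D\ge2$ with $D^{K-3}\ge\Pi$; we choose them in §B.5. Let $m$ be the least power of two that is at least $q+KD+m_0$, where $m_0\ge f$ is a large constant depending on $f$ and $\xi$. Put

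$$
M=(A+2)m,\qquad F=(M-Af)/2.
$$

Then $F$ is an integer and $m\le F\le M/2$.

There is one context. It has $A$ *test actions* with $n_f(a)=f$ and two *reference actions* with $n_f(a)=F$. Set $\pi_b(a)=n_f(a)/M$ and let $\pi_e$ be uniform. Thus

$$
\rho(a)=\frac m{n_f(a)},\qquad\alpha_1(a)=\frac{m^2}{M\,n_f(a)}.
$$

For a count vector $z$, write $\langle z\rangle=\sum_{j=0}^{K-4}D^jz_{j+4}$. Each action has two linear forms. For a test action, they are

$$
R_a(z)=\frac{r_a+1}m|z|+z_1+q_a\langle z\rangle,\qquad G_a(z)=m(z_1+z_2)-(q_a-2)|z|.
$$

For a reference action, they are

$$
R_a(z)=\frac\Pi m|z|+\langle z\rangle,\qquad G_a(z)=0.
$$

All coefficients of $R_a$ lie in $(0,2qD^{K-3}]$. Consequently $0\le R_a(z)\le\bar R:=2qD^{K-3}M$ whenever $|z|\le M$, and $R_a(z)=0$ only for $z=0$.

Let $H=2M^2\bar R$. With $e_k$ the $k$th unit vector, define the biases by

$$
\varepsilon_k(a)=\frac{M^6\,(n_f(a)+m)}{\rho(a)}\big[H\,G_a(e_k)+R_a(e_k)\big].
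$$

The remaining data are $f$-standard. By linearity, every feasible allocation satisfies $\rho(a)B_a=M^6Y_a$, where

$$
Y_a=\theta_a\big[H\,G_a(\mathbf n_a)+R_a(\mathbf n_a)\big],\qquad
\theta_a=\frac{n_f(a)+m}{n_f(a)+|\mathbf n_a|}\in[1/M,M]. \tag{5}
$$

### B.3 Satisfiable Formulas Give Yes Instances

The incongruences have period $\Pi$, so they have a solution $y\in[\Pi,2\Pi)$. We give each action a count vector $z$ with $|z|=m$.

- For a reference action, set $z_1=z_2=0$ and let $z_4,\dots,z_K$ be the base-$D$ digits of $y-\Pi$.
- For a test action, write $y-r_a-1=q_ah+u$ with $0\le u<q_a$. Then $0\le h<\Pi$. Also $u\le q_a-2$, because $y\not\equiv r_a$. Set $z_1=u$ and $z_2=q_a-2-u$, and let $z_4,\dots,z_K$ be the digits of $h$.

In both cases the entries chosen sum to at most $q+KD\le m$, and we choose $z_3$ to bring the total to $m$. The allocation uses $M$ annotations and $m\le M-n_f(a)$, so it is feasible.

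Every action has $\theta_a=1$, $G_a=0$, and $R_a=y$. Therefore $\Phi(B)=0$, while $W_a\le1/m$.

Let $\Omega$ be the sum of $\alpha_1$ over the test actions. The sum over the reference actions is $2f\Omega/(AF)\le f\Omega/m$. Thus

$$
\mathcal V^\star\le\Omega\Big(1+\frac fm\Big)\Big(1+\frac1m\Big),\qquad
\mathcal V(\mathbf 0)\ge\Omega\Big(1+\frac1f-\frac1M\Big).
$$

For sufficiently large $m_0$, the ratio exceeds $1+1/f-\xi$.

### B.4 Unsatisfiable Formulas Give No Instances

**Lemma 2.** *If a feasible $\mathbf n\ne\mathbf 0$ makes all the $Y_a$ equal, then the formula is satisfiable.*

*Proof.* Let $y$ be the common value. A reference action gives $|y|\le M\bar R$. If some integer $G_a(\mathbf n_a)$ were nonzero, (5) would give $|y|\ge(H-\bar R)/M>M\bar R$. Hence all $G_a(\mathbf n_a)$ vanish.

Now $Y_a=\theta_aR_a(\mathbf n_a)$ is positive exactly when $\mathbf n_a\ne0$. Since some action is annotated, every action is annotated.

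For a test action, $G_a=0$ implies that $m$ divides $(q_a-2)|\mathbf n_a|$. As $m$ is a power of two and $q_a-2$ is odd, $|\mathbf n_a|$ is a positive multiple of $m$.

If two test actions each had at least $2m$ annotations, the total would be at least $(A+2)m+2>M$, violating (1). So at most one test action has $|\mathbf n_a|\ne m$.

Each incongruence was listed twice, so it has a copy $a$ for which $z=\mathbf n_a$ satisfies $|z|=m$. For this copy, $\theta_a=1$ and $z_1+z_2=q_a-2$. Therefore

$$
y=r_a+(1+z_1)+q_a\langle z\rangle,\qquad1\le1+z_1\le q_a-1.
$$

Thus $y$ is an integer satisfying every incongruence. ∎

Suppose the formula is unsatisfiable and $\mathbf n\ne\mathbf 0$ is feasible. By Lemma 2, two of the $Y_a$ differ. Each $Y_a$ is rational, with denominator dividing $m(n_f(a)+|\mathbf n_a|)\le M^2$. These two values therefore differ by at least $M^{-4}$, and

$$
\Phi(B)=M^{12}\sum_{a<a'}\pi_b(a)\pi_b(a')(Y_a-Y_{a'})^2\ge M^{12}M^{-2}M^{-8}=M^2.
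$$

On the other hand, $\mathcal V(\mathbf 0)-C\le\sum_a\alpha_1(a)\le m$. Hence $\mathcal V(\mathbf n)>\mathcal V(\mathbf 0)$.

### B.5 Choice of Parameters

For (I) and (III), take $D=2$ and $K=3+\lceil\log_2\Pi\rceil$. Then $M$, $L$, and the construction time are polynomial in $\nu$. Taking $w=3$ proves (I).

For this choice, $\Gamma\le\mathrm{poly}(M)\,D^{K-3}\le2^{\nu+o(\nu)}$. An algorithm as in (III) would decide $w$-SAT in time $2^{(1-\delta)\nu+o(\nu)}$ for every $w$, contradicting SETH.

For (II), fix $K$ and take $D=\lceil\Pi^{1/(K-3)}\rceil$. The binary description still has polynomial length and is computable in polynomial time. Now $M\le2^{\nu/(K-3)+o(\nu)}$. An algorithm as in (II) would decide $w$-SAT in time $2^{(1-\delta/(K-3))\nu+o(\nu)}$ for every $w$, again contradicting SETH. ∎

## Appendix C: Proof of Theorem 2

We may assume that $1/\xi$ is an integer. Given $U\ge C$, we describe a procedure that returns a feasible allocation or reports failure. If $U\ge\mathcal V^\star$, it returns an allocation with $\mathcal V\le\mathcal V^\star+6\xi U$.

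Run it for $U=C,2C,4C,\dots$, up to the first value that is at least $\mathcal V(\mathbf 0)$, and keep the best output. Since $C>0$, there are $\mathrm{poly}(L)$ such values. One of them lies in $[\mathcal V^\star,2\mathcal V^\star]$. The ratio is therefore at most $1+12\xi$, and rescaling $\xi$ proves the theorem.

Below, assume $U\ge\mathcal V^\star$. Put $p=|\mathcal S||\mathcal A|$ and $\tau=\xi U/p$.

### C.1 Menus of Source Mixtures

**Lemma 3.** *For each pair $(s,a)$, one can list at most*

$$
Z=\min\{M^K,\Gamma M^4\}\cdot\mathrm{poly}(L,1/\xi)
$$

*count vectors with $|z|\le N_s-n_f(s,a)$, in time $Z\cdot\mathrm{poly}(L,1/\xi)$, so that some feasible allocation $\mathbf n'$ chosen from these menus has $\mathcal V(\mathbf n')\le\mathcal V^\star+4\xi U$.*

*Proof.* For the first bound, list all admissible vectors. There are at most $\binom{M+K}K\le(K+1)M^K$ of them.

For the second bound, fix a pair and give $z$ the signature

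$$
\Big(|z|,\ \sum_kz_k\Big\lfloor\frac{\varepsilon_k}{\xi\sigma}\Big\rfloor,\ \sum_kz_k\Big\lfloor\frac{\alpha_3v_k}\tau\Big\rfloor\Big).
$$

In an optimal allocation, $\alpha_3W\le U$ and $n_f+|z|\le M$. Its third coordinate is therefore at most $M^2p/\xi$, and we discard signatures exceeding this bound. The second coordinate has magnitude at most $M(\Gamma/\xi+1)$. Thus $O(\Gamma M^4p/\xi^2)$ signatures remain.

Keep a cheapest vector for each attainable signature. These vectors are found by dynamic programming on $|z|$, adding one annotation at a time. This is valid because signatures and costs are additive and the third coordinate never decreases.

Replace each vector of an optimal allocation by the stored vector with the same signature. Totals are unchanged and cost does not increase, so the result $\mathbf n'$ is feasible. Equality of signatures gives

$$
|B'_x-B_x|\le\xi\sigma(x),\qquad\alpha_3(x)|W'_x-W_x|\le\tau.
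$$

The function $\sqrt\Phi$ is a seminorm, and $\Phi(h)\le\sum_x\alpha_1(x)h(x)^2$. Hence $\Phi(B'-B)\le\xi^2C\le\xi^2U$. Since $\Phi(B)\le U$, the triangle inequality gives $\Phi(B')\le\Phi(B)+3\xi U$. The variance terms add at most $p\tau=\xi U$. ∎

### C.2 Separating the Actions

For a real *center* $t$, define

$$
\psi_{s,a}(z,t)=d_0(s)\pi_b(a|s)\big(\rho(s,a)B_{s,a}(z)-t\big)^2+\alpha_3(s,a)W_{s,a}(z).
$$

The mean of $\rho B$ under $\pi_b(\cdot|s)$ is $\mathcal B_s$. So, for every allocation and all centers $(t_s)$,

$$
C+\sum_{s,a}\psi_{s,a}(\mathbf n_{s,a},t_s)=\mathcal V(\mathbf n)+\sum_sd_0(s)\big(t_s-\mathcal B_s(\mathbf n)\big)^2. \tag{6}
$$

For each context, choose an action $a_s$ with $\pi_b(a_s|s)\ge1/|\mathcal A|$. Also choose an integer power $h_s$ of two with $\tau/4\le d_0(s)h_s^2\le\tau$. The candidate centers are

$$
\mathcal T_s=\big\{\rho(s,a_s)B_{s,a_s}(z)+jh_s:\ z\text{ in the menu of }(s,a_s),\ j\in\mathbb Z,\ |j|\le5p/\xi\big\}.
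$$

Because $\mathcal V(\mathbf n')\le5U$,

$$
\big|\rho(s,a_s)B'_{s,a_s}-\mathcal B_s(\mathbf n')\big|\le\sqrt{5U|\mathcal A|/d_0(s)}\le h_s\sqrt{20p|\mathcal A|/\xi}\le5ph_s/\xi.
$$

Thus some $t'_s\in\mathcal T_s$ is within $h_s$ of $\mathcal B_s(\mathbf n')$. For these centers, the last sum in (6) is at most $|\mathcal S|\tau\le\xi U$.

Define the *level* of a choice of menu vectors and centers as $\ell=\sum_{s,a}\lceil\psi_{s,a}/\tau\rceil$. By (6), every choice satisfies $\mathcal V\le C+\ell\tau$. The choice $(\mathbf n',t')$ satisfies

$$
C+\ell\tau\le\mathcal V^\star+6\xi U,
$$

and in particular $\ell\le\ell_{\max}:=7p/\xi$. It therefore suffices to find a feasible choice of least level among those of level at most $\ell_{\max}$.

### C.3 Dynamic Programming and Running Time

For each pair, center $t\in\mathcal T_s$, count $j\le M$, and integer $0\le\ell\le\ell_{\max}$, tabulate a cheapest menu vector with $|z|=j$ and $\psi_{s,a}(z,t)\le\ell\tau$.

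For fixed $z$ and $\ell$, the admissible centers form an interval around $\rho B(z)$, possibly empty. Its endpoints in the sorted list $\mathcal T_s$ are found by binary search. For each $(j,\ell)$, a sweep through $\mathcal T_s$ with a priority queue then gives the cheapest admissible vector at every center. All the tables take time $ZM\cdot\mathrm{poly}(L,1/\xi)$.

Next, fix a context and a center, and process the actions in order. Maintain the least cost for each total count at most $N_s$ and each total level at most $\ell_{\max}$. This takes $O(|\mathcal A|M^2\ell_{\max}^2)$ operations. Minimizing over centers and counts gives the least cost of each level for that context.

Finally, combine the contexts by a dynamic program over the total level. Return the allocation of least level whose cost is at most $\kappa$, or report failure if there is none. Costs and counts are never rounded, so the output is feasible.

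All numbers have $\mathrm{poly}(L,1/\xi)$ bits. The total time is $ZM^2\cdot\mathrm{poly}(L,1/\xi)$, as claimed. ∎

## Appendix D: Proof of Theorem 3

### D.1 Variance Decomposition

The functions $Q_h$ and $V_h$ are linear in $h$. Hence $Z_{\hat r}=Z_\mu-\mathcal L(\hat r-\mu)$, where

$$
\mathcal L(h)=\big[\rho_1Q_h(s_1,a_1)-V_h(s_1)\big]+\rho_1\big[\rho_2Q_h(s_2,a_2)-V_h(s_2)\big].
$$

Reveal an episode in the order $s_1$, $a_1$, $(r_1,s_2)$, $a_2$, $r_2$. The two terms of $\mathcal L(h)$ are martingale differences at $a_1$ and $a_2$. The last two terms of $Z_\mu$ are martingale differences at $(r_1,s_2)$ and $r_2$. For fixed $\hat r$, the variable $Z_{\hat r}$ is therefore unbiased, with variance $C+\Phi(\hat r-\mu)$. Here $C=\operatorname{Var}Z_\mu$ and

$$
\Phi(h)=\mathbb E\,\mathcal L(h)^2=\sum_sd(s)\operatorname{Var}_{a\sim\pi_b(\cdot|s)}[\rho(s,a)Q_h(s,a)]. \tag{7}
$$

The weight $d(s)$ is $d_0(s)$ at the first step and $\mathbb E[\rho_1^2\mathbf 1\{s_2=s\}]$ at the second.

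Put $\alpha_1=d\,\pi_b\rho^2$ and $\alpha_3(x)=\Phi(\mathbf 1_x)$, where $\mathbf 1_x$ is the indicator table of $x$. Given the counts, the entries of $\hat r$ are independent. Averaging over $\hat r$ therefore gives (2) with these definitions. Conditioning on the episode's contexts and actions shows that $C\ge\sum_x\alpha_1\sigma^2$, with equality when $\mu=0$.

We also have

$$
(1-\pi_b)\alpha_1\le\alpha_3\le\alpha_1. \tag{8}
$$

The lower bound is the term of (7) belonging to the context of $x$. For the upper bound, let $x$ belong to step $j$ and put $I_x=\rho_1\cdots\rho_j\mathbf 1\{(s_j,a_j)=x\}$. The two terms of $\mathcal L(\mathbf 1_x)$ are the increments at $a_1$ and $a_2$ of the Doob martingale of $I_x$. Thus $\Phi(\mathbf 1_x)\le\mathbb EI_x^2=\alpha_1(x)$.

The proof of Proposition 1 now applies unchanged.

### D.2 The Allocation Instance

We use the following result of Feige [15, §2.1]. Consider formulas in which every clause has three literals on distinct variables and every variable occurs in exactly five clauses. For some constant $\gamma>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment falsifies at least a $\gamma$ fraction of the clauses.

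Take such a formula, with $\nu$ variables and $5\nu/3$ clauses, and put $E=8\nu/3$. Let $T\ge32f/\xi$ be a large constant multiple of $24$. A constant $\Lambda$ will be chosen after $T$.

The second step has three kinds of contexts:

- $E$ copies of $\mathsf G(T,\Lambda)$;
- one *literal context* for each of the $2\nu$ literals;
- one *slack context* for each clause.

The first step has $E$ equally likely contexts, one for each variable and one for each clause. Each has a list of second-step contexts. The list of variable $v$ is $(v,\bar v)$. The list of a clause consists of the negations of its three literals and its slack context.

At a first-step context, one action leads to a uniformly random copy of $\mathsf G$. The other leads to a uniformly random member of the list. Outside the copies of $\mathsf G$, both policies are uniform on the two actions. In particular $\rho_1=1$, and $d(s)$ is the probability of visiting $s$.

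Take $M=2TE$ and set every factual count to its expectation. First-step actions have count $T$, and each copy of $\mathsf G$ has counts $f$ and $T-f$. Slack actions have count $T/8$. The actions of a literal appearing in $j\le5$ clause lists have count $T/4+jT/8$. All counts are integers in $[f,T]$.

The source has the following biases outside the copies of $\mathsf G$:

- At first-step actions, the bias is $0$.
- At literal actions, the bias is $2\Lambda(n_f+1)$. One annotation gives $B=2\Lambda$, and any positive number gives $B\ge2\Lambda$.
- At slack actions, the bias is $8\Lambda$. Taking $0$, $n_f/3$, or $n_f$ annotations on each action is feasible and gives $B=0$, $2\Lambda$, or $4\Lambda$.

The other data are $f$-standard. The rare actions of the copies of $\mathsf G$ have total $\alpha_1$-weight $\Omega=T/(8f)$. All other actions together have weight $1+\frac12+\frac T{8(T-f)}\le2$.

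For an allocation, let $g$ be the average of $V_B$ over the copies of $\mathsf G$. Let $u_s$ be the average of $V_B$ over the list of a first-step context $s$. That context contributes $(u_s-g)^2/(4E)$ to $\Phi(B)$ in (7).

### D.3 Satisfiable Formulas

Fix a satisfying assignment. Use the full allocation in every copy of $\mathsf G$, so that $g=\Lambda$. Give one annotation to each action of every true literal.

Each clause list contains $j\le2$ true literals. Annotate its slack context so that both actions have bias $2\Lambda(2-j)$. Then $u_s=\Lambda$ at every first-step context. Within each second-step context, the two values of $\rho B$ agree. Hence $\Phi(B)=0$.

The rare actions have $W=1/T$, and all other actions have $W\le1$. By (8),

$$
\mathcal V^\star\le\Omega(1+1/T)+4,\qquad\mathcal V(\mathbf 0)\ge\Omega(1+1/f-1/T).
$$

For sufficiently large $T$, the ratio exceeds $1+1/f-\xi$.

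### D.4 Formulas Far from Satisfiable

Fix a feasible allocation. Let $\phi$ be the fraction of copies of $\mathsf G$ whose rare action is annotated. Since $W_x(0)\le1$, (2) and (8) give

$$
\mathcal V(\mathbf 0)-\mathcal V(\mathbf n)\le\phi\Omega+2-\Phi(B). \tag{9}
$$

If $\phi\le\xi/2$, this is at most $\xi\Omega$, because $T\ge32f/\xi$.

Suppose $\phi>\xi/2$. By (3), every copy of $\mathsf G$ has $0\le V_B\le\Lambda$. A copy whose rare action is annotated has $V_B\ge\frac fT\cdot\frac\Lambda{f+1}\ge\frac\Lambda{2T}$. Therefore

$$
\frac{\xi\Lambda}{4T}\le g\le\Lambda.
$$

Call a context *heavy* if it contributes at least $g^2/(16E)$ to $\Phi(B)$. We use two facts.

1. A first-step context that is not heavy has $|u_s-g|<g/2$, so $0<u_s<3\Lambda/2$.
2. A literal context with exactly one annotated action is heavy. Indeed, $d(s)\ge1/(4E)$ and its two biases differ by at least $2\Lambda$, so it contributes at least $\Lambda^2/(4E)$.

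Set a variable $v$ to true exactly when its positive literal context receives an annotation. Associate ten contexts with each clause: its own first-step context, the first-step contexts of its three variables, and their six literal contexts.

We claim that every falsified clause has a heavy associated context. Suppose one does not. By fact 1, each of its variables has an annotated literal context. By the definition of the assignment, the true literal of each such variable is then annotated. By fact 2, both actions of that literal are annotated, so it has $V_B\ge2\Lambda$.

The clause is falsified, so all three literals in its list are true. Its slack context has $V_B\ge0$. Hence $u_s\ge6\Lambda/4$ at the clause's context, contradicting fact 1. This proves the claim.

At least $5\gamma\nu/3$ clauses are falsified, and each context is associated with at most five clauses. So at least $\gamma\nu/3=\gamma E/8$ contexts are heavy, and

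$$
\Phi(B)\ge\frac{\gamma g^2}{128}\ge\frac{\gamma\xi^2\Lambda^2}{2048\,T^2}.
$$

Choose the integer $\Lambda$ so that the last expression is at least $\Omega+2$. The right side of (9) is then nonpositive.

In both cases $\mathcal V(\mathbf 0)-\mathcal V(\mathbf n)\le\xi\Omega\le\xi C\le\xi\mathcal V^\star$. Thus $\mathcal V(\mathbf 0)\le(1+\xi)\mathcal V^\star$. The constants $T$ and $\Lambda$ depend only on $f$ and $\xi$, which gives the stated bounds on biases, importance ratios, and counts. ∎
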